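# A Short Soundness Proof for Runtime Monitors of Dynamic Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker that acts repeatedly on a population changes that population, so a fairness monitor has to estimate a moving mean from dependent samples. Henzinger, Karimi, Kueffner, and Mallik gave a finite-sample confidence interval for this task when the shifts of the mean can be observed. Their soundness proof passes through an estimator of the initial mean, its Doob martingale, and a cited concentration inequality. We prove the same theorem, with the same constants, in a few lines. First, the shifts cancel from the estimation error on almost every run. Second, Markov's inequality at one explicit exponent yields both terms of the error bound at once. The proof uses only the basic rules of conditional expectation and Markov's inequality.

## 1 Introduction

The decisions of a machine-learned system can alter the population about which it decides, and with it the fairness of the system [7, 13]. Consider a bank whose loans raise the credit scores of those who repay and lower the scores of those who default. An auditor wants to know the average score of a group today. The auditor sees only the scores of past applicants, each drawn from a different distribution, and each influencing the later ones.

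Henzinger, Karimi, Kueffner, and Mallik [9] solved this problem for monitors that can tell how far each event moves the average. Their main result [9, Thm. 3.3] bounds the error of an estimator of the current mean. Their monitors for lending and for attention allocation are both built on it.

The proof in [9, App. A] has five stages:

1. It shows that an auxiliary estimator of the *initial* mean is unbiased.
2. It derives a formula for conditional expectations several steps ahead.
3. It uses this formula to compute the increments of the Doob martingale of the auxiliary estimator.
4. It invokes a tail bound for sub-exponential martingales.
5. It transfers that bound to the *current* mean and solves for the error radius.

We replace the first three stages and the transfer by a telescoping sum, which involves no probabilistic reasoning. We then prove the required tail estimate directly, at the radius stated in the theorem. No concentration inequality is assumed, and there is no optimization, distinction between tail regimes, or inversion of a tail bound. The whole proof is in Sec. 3.2. The theorem and the estimator are due to [9], and our contribution is the shorter argument.

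### Related Work

Runtime monitoring of fairness was studied by Albarghouthi and Vinitsky [1] for fixed input distributions, and by Henzinger et al. [8] for Markov chains. Cano, Henzinger, and Kueffner [3] survey the area in a coin-toss model. They restate the monitor of [9] for additive dynamics and attribute its soundness to that paper. Cano et al. [4] apply martingale bounds to a different target, namely discounted sums of conditional means.

Bounding a tail through an exponential moment is the classical Cramér–Chernoff method [5]. Bounding that moment by successive conditioning goes back at least to Hoeffding [10] and Azuma [2]. The textbook treatment of the sub-exponential case [14, Prop. 2.9 and Thm. 2.19] optimizes the exponent separately in two regimes. Our second step is this classical method, and our exponent is the usual one, rewritten so that a single formula serves both regimes. Howard et al. [11] give a general account of the method. In [12] they estimate the running average of conditional means, and the error there is the same sum that appears in our Lemma 3.1.

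The closest work is [9] itself, which contains the only proof of the theorem that we know of. The centered samples that we sum already occur in its Lemma 3.2, as the increments of the Doob martingale. We observe that their sum can be read off the definition of the estimator, so the Doob martingale never has to be constructed.

## 2 Problem Setup

### 2.1 The Observed Process

An agent and its environment generate observations $O_1,O_2,\dots$. Each $O_t$ contains a real-valued *feature* $X_t$, such as a credit score, along with other data, such as a decision and a reaction to it. As in the theorem of [9], all observations concern one group. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $O_1,\dots,O_t$, with $\mathcal F_0$ trivial. The quantity to be monitored is the *expected feature*
$$
\psi_t := \mathbb E(X_t\mid \mathcal F_{t-1}),
$$
which is written $\psi(\vec O_{t-1})$ in [9].

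**Assumption 1** ([9, Assump. 1]). There are a known measurable *change function* $\Delta$ and constants $\sigma,\nu\ge 0$ such that, for every $t\geq1$, almost surely:

- (i) $\psi_{t+1}=\psi_t+\Delta(O_t)$;
- (ii) $\mathbb E(|X_t|\mid\mathcal F_{t-1})<\infty$;
- (iii) $\mathbb E\big(e^{\lambda(X_t-\psi_t)}\mid\mathcal F_{t-1}\big)\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$ with $|\lambda|\nu<1$.

Condition (ii) ensures that $\psi_t$ is defined. Condition (iii) says that the centered feature is sub-exponential with parameters $(\sigma^2,\nu)$ given the past; the case $\nu=0$ is the sub-Gaussian one. The conditioning is part of the hypothesis of [9], whose assumption is imposed for every past observation sequence. Sec. 4 shows that the theorem is false without it.

### 2.2 The Estimation Problem

Write $\Delta_k:=\Delta(O_k)$. The estimator of [9] is
$$
\hat E_t:=\frac1t\sum_{s=1}^t\Big(X_s-\sum_{k=1}^{s-1}\Delta_k\Big)+\sum_{k=1}^{t-1}\Delta_k . \tag{1}
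$$

**Problem 1.** Given a time $t$ and an error probability $\delta$, find a radius $\varepsilon$ such that $|\hat E_t-\psi_t|\le\varepsilon$ with probability at least $1-\delta$.

## 3 An Error Bound for the Expected Feature

### 3.1 Warm-Up: Three Coin Tosses

We borrow the coin of [9], whose bias $p_t$ rises by $\eta$ after heads and falls by $\eta$ after tails. Suppose that the outcomes are $1,1,0$, and that we want to estimate $p_3$. The bias has risen by $2\eta$ since the first toss and by $\eta$ since the second. We therefore update the outcomes to $1+2\eta$, $1+\eta$, and $0$. Their average is exactly the estimate (1).

The updated outcomes differ from $p_3$ by
$$
1-p_1,\qquad 1-p_2,\qquad 0-p_3 .
$$
Thus each sample, once updated, has the same error that it had when it was drawn.

### 3.2 Soundness of the Estimator

Define the accumulated sampling error by $S_0:=0$ and $S_t:=\sum_{s=1}^t(X_s-\psi_s)$.

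**Cancelling the shifts:** The observation about the coin holds in general.

**Lemma 3.1.** *Almost surely, $\hat E_t-\psi_t=S_t/t$ for every $t\geq1$.*

*Proof.* By (i), $\sum_{k=1}^{s-1}\Delta_k=\psi_s-\psi_1$ for every $s$. Substituting this into (1) gives
$$
\hat E_t=\frac1t\sum_{s=1}^t(X_s-\psi_s+\psi_1)+\psi_t-\psi_1=\frac{S_t}{t}+\psi_t. \qquad\blacksquare
$$

**Bounding the sampling error:** We choose the exponent from the radius that we want to certify. One term of the radius makes this exponent admissible in (iii), and the other bounds the resulting exponential moment.

**Theorem 3.2** ([9, Thm. 3.3]). *Under Assumption 1, for every $t\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$
|\hat E_t-\psi_t|\;\le\;\varepsilon:=\max\left\{\sqrt{\frac{2\sigma^2}{t}\log\frac2\delta},\ \ \frac{2\nu}{t}\log\frac2\delta\right\}.
$$

For $\delta=0$ the radius is read as $+\infty$, and there is nothing to prove.

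*Proof.* Let $L:=\log(2/\delta)>0$. Take any $r>\varepsilon$ and put
$$
\lambda:=\frac{2L}{tr}.
$$
Since $r>2\nu L/t$, we have $\lambda\nu<1$. Since $r^2>2\sigma^2L/t$, we have $\lambda^2\sigma^2/2\le L/t$. As $S_{s-1}$ is $\mathcal F_{s-1}$-measurable, (iii) gives, for either sign and every $s\geq1$,
$$
\mathbb E\big(e^{\pm\lambda S_s}\big)
=\mathbb E\Big(e^{\pm\lambda S_{s-1}}\,\mathbb E\big(e^{\pm\lambda(X_s-\psi_s)}\mid\mathcal F_{s-1}\big)\Big)
\le e^{L/t}\,\mathbb E\big(e^{\pm\lambda S_{s-1}}\big).
$$
Hence $\mathbb E(e^{\pm\lambda S_t})\le e^{L}$. By Markov's inequality,
$$
\mathbb P(\pm S_t\ge tr)=\mathbb P\big(e^{\pm\lambda S_t}\ge e^{2L}\big)\le e^{-L}=\delta/2 .
$$
Adding the two bounds and using Lemma 3.1, we get $\mathbb P(|\hat E_t-\psi_t|\ge r)\le\delta$. As $r\downarrow\varepsilon$, these events increase to $\{|\hat E_t-\psi_t|>\varepsilon\}$, which therefore has probability at most $\delta$. $\blacksquare$

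This completes the proof. It needs no separate treatment of $\sigma=0$ or $\nu=0$. Nothing in the rest of the paper is used in it.

## 4 The Role of the Past

**Conditioning in the two applications:** Both applications in [9] satisfy (iii) as we have stated it. Credit scores in $[0,c_{\max}]$ satisfy it with $(\sigma^2,\nu)=(c_{\max}^2,0)$. Incident counts that are Poisson given the past, with rate at most $\bar\mu$, satisfy it with $(2\bar\mu,2)$. App. A checks both claims.

**Conditioning cannot be dropped:** The appendix of [9] calls the centered feature sub-exponential without displaying the conditioning. The following example shows that the conditional reading is the necessary one.

**Proposition 4.1.** *If (iii) is replaced by the unconditional bound $\mathbb E(e^{\lambda(X_t-\psi_t)})\le e^{\lambda^2\sigma^2/2}$, then Theorem 3.2 fails, even with $\Delta=0$, $\nu=0$, and $t=2$.*

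The proof is in App. A. It multiplies independent signs by one common random amplitude, a known device for producing martingales with large deviations (see, e.g., [6]).

**Unbiasedness is not needed:** Lemma 3.1 gives $\mathbb E(\hat E_t-\psi_t)=0$. It also gives $\mathbb E(\hat E_t\mid\mathcal F_{t-1})=\psi_t+S_{t-1}/t$. So the stronger claim in [9, Sec. 3.3], that the estimator is unbiased given each history, does not hold in general. For a fixed fair coin, for example, $\mathbb E(\hat E_2\mid X_1)$ is $1/4$ or $3/4$. This does not affect the theorem, since the proof above uses neither form of unbiasedness.

## 5 Conclusion and Future Work

The soundness of the estimator of [9] follows from a telescoping sum and Markov's inequality. For $\Delta=0$, the theorem is the usual tail bound for sums of sub-exponential martingale differences, so every self-contained proof has to establish that bound. Lemma 3.1 shows that observed shifts add only one line to this work.

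The identity holds for all times at once and does not use (iii). Consequently, any other bound on $S_t$, such as the time-uniform bounds of [11, 12], applies to the monitor under that bound's own hypotheses. A natural next step is to treat shifts that are known only approximately, where the cancellation leaves a residual term.

## References

[1] A. Albarghouthi and S. Vinitsky. Fairness-aware programming. In *FAT\**, 211–219, 2019.

[2] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 357–367, 1967.

[3] F. Cano, T. A. Henzinger, and K. Kueffner. Algorithmic fairness: A runtime perspective. In *Runtime Verification*, LNCS 16087, 1–21, 2025. arXiv:2507.20711.

[4] F. Cano, T. A. Henzinger, K. Kueffner, and N. E. Saraç. Monitoring discounted sum properties. In *CONCUR*, 32:1–32:45, 2026. arXiv:2606.25979.

[5] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23, 493–507, 1952.

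[6] X. Fan, I. Grama, and Q. Liu. Large deviation exponential inequalities for supermartingales. *Electronic Communications in Probability* 17, 2012. arXiv:1111.1407.

[7] A. D'Amour, H. Srinivasan, J. Atwood, P. Baljekar, D. Sculley, and Y. Halpern. Fairness is not static: Deeper understanding of long term fairness via simulation studies. In *FAT\**, 525–534, 2020.

[8] T. A. Henzinger, M. Karimi, K. Kueffner, and K. Mallik. Monitoring algorithmic fairness. In *Computer Aided Verification*, 2023. arXiv:2305.15979.

[9] T. A. Henzinger, M. Karimi, K. Kueffner, and K. Mallik. Runtime monitoring of dynamic fairness properties. In *FAccT*, 2023. Numbering follows arXiv:2305.04699.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30, 1963.

[11] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys* 17, 257–317, 2020.

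[12] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49, 1055–1080, 2021.

[13] L. T. Liu, S. Dean, E. Rolf, M. Simchowitz, and M. Hardt. Delayed impact of fair machine learning. In *ICML*, 3150–3158, 2018.

[14] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

## A Proofs of the Side Claims in Section 4

**Credit scores:** Hoeffding's lemma [10] states that a random variable $X$ with values in an interval of length $c$ satisfies $\mathbb E(e^{\lambda(X-\mathbb E X)})\le e^{\lambda^2c^2/8}$ for all real $\lambda$. Applied to the conditional law of $X_t$, it gives (iii) with $(c_{\max}^2/4,0)$, and hence with $(c_{\max}^2,0)$.

**Incident counts:** For $|\lambda|\le1$, the exponential series gives $e^\lambda-1-\lambda\le(e-2)\lambda^2\le\lambda^2$. If $X_t$ is Poisson given the past, with rate $\psi_t\le\bar\mu$, then for such $\lambda$,
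$$
\mathbb E\big(e^{\lambda(X_t-\psi_t)}\mid\mathcal F_{t-1}\big)=e^{\psi_t(e^\lambda-1-\lambda)}\le e^{\bar\mu\lambda^2}.
$$
This gives (iii) with $(2\bar\mu,2)$.

*Proof of Proposition 4.1.* Let $B,\xi_1,\xi_2,\dots$ be independent, where $B$ is Bernoulli with mean $1/3$ and each $\xi_s$ is uniform on $\{-1,1\}$. Put $O_s=X_s=B\xi_s$. Then $\psi_s=0$ for all $s$, so (i) and (ii) hold with $\Delta=0$.

For $k\ge1$ we have $(2k)!=2^kk!\cdot1\cdot3\cdots(2k-1)\ge 2^kk!\,3^{k-1}$. Therefore, for all real $\lambda$,
$$
\mathbb E\big(e^{\lambda X_s}\big)=1+\sum_{k\ge1}\frac{\lambda^{2k}}{3\,(2k)!}\le1+\sum_{k\ge1}\frac{\lambda^{2k}}{6^k\,k!}=e^{\lambda^2/6}.
$$
So the unconditional bound holds with $\sigma^2=1/3$ and $\nu=0$.

For $t=2$ and $\delta=1/8$, the radius is $\varepsilon=\sqrt{(\log16)/3}<1$. However, $|\hat E_2-\psi_2|=1$ whenever $B=1$ and $\xi_1=\xi_2$, and this event has probability $1/6>\delta$. $\blacksquare$
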